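# Safe Learning of Stochastic Multi-Agent Action Models: Tight Sample Bounds under Concurrency

Claude

*Autonomous unpublished manuscript*

## Abstract

The MA-SAM algorithm learns safe action models from agents that act concurrently. It requires deterministic effects and has no sample complexity guarantee, and the accompanying lower bound is exponential in the number $\kappa$ of concurrent actions. We extend safe learning to effects that occur independently with unknown probabilities, and show that occasional failures of effects can remove this exponential cost. With high probability, our algorithm, SMA-SAM, permits a joint action only if it is applicable and its effect probabilities are known to within $\eta$. Suppose that in each demonstrated step, every false literal stays false with probability at least $\gamma$. Then polynomial time and a number of trajectories polynomial in $1/\gamma$ and the domain size suffice, for every $\kappa$. The algorithm is not given $\gamma$, and its safety does not depend on it.

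For propositional domains with $F$ fluents, $k$ agents, $A\ge2$ actions per agent, and $W$ joint actions, we determine the sample complexity up to logarithmic factors. For small constant $\eta$ and small $\gamma$, permitting all but a small fraction $\epsilon$ of new trajectories takes $\tilde\Theta\big(\frac F\epsilon\min\{W,\ \kappa Ak\,\gamma^{-(1-1/\kappa)}\}\big)$ samples. The variant that attains this bound takes exponential time. The polynomial-time variant is within a factor $\tilde O(Ak/\kappa)$ of it.

## Introduction

Robots that share a warehouse or an assembly task act at the same time, and their actions do not always work. Planning for such a team requires a model of what each action needs and what it may achieve. When nobody can supply this model, it has to be learned from recorded executions. The Safe Action Model Learning (SAM) algorithms do so conservatively, allowing an action only where the observations justify their prediction of its outcome (Stern and Juba 2017; Juba, Le, and Stern 2021). They have been extended to stochastic effects that are independent (Juba and Stern 2022) or have small joint support (Deng and Juba 2026), with one action executed at a time.

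Concurrency makes learning harder, because an observed change may be due to any of several actions. MA-SAM (Anonymous n.d.; see also the journal version, Mordoch et al. n.d.) addresses this for deterministic domains. Theorem 1 of that manuscript shows that MA-SAM is safe and runs in polynomial time, but its sample complexity can be unbounded. Theorem 2 there gives a lower bound of $\Omega\big(\frac1\epsilon(FA^\kappa\binom k\kappa+\log\frac1\delta)\big)$, presented for joint actions whose effects may be unrelated. A similar exponential barrier is known in reliable concept learning (Kivinen 1995).

In this work, we strengthen both theorems. First, we remove the determinism assumption from the algorithmic result and add a sample complexity bound. Second, we prove a lower bound for independently acting agents that matches our upper bound up to logarithmic factors in propositional domains. It recovers the term $FA^\kappa\binom k\kappa/\epsilon$ at $\gamma=0$ and shows how this cost falls as $\gamma$ grows. For example, suppose all $k$ agents act at once, no two concurrent actions can produce the same literal, and every effect fails with probability at least $\rho$. For constant $\eta$, $\tilde O(FAk^2/(\rho\epsilon))$ trajectories then suffice, and $\tilde O(FA^2k^2/(\rho\epsilon))$ suffice in polynomial time. At $\gamma=0$, the worst case is $\Omega(FA^k/\epsilon)$.

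Our effect model is the noisy-OR (Pearl 1988), whose parameter estimation has been studied for network cascades (Netrapalli and Sanghavi 2012; Yang and Truong 2021). We reduce it to logistic regression by case-control sampling (Prentice and Pyke 1979). The closest statistical results are the confidence bounds of Jun et al. (2021), whose burn-in phase uses on the order of $d^2/\gamma$ examples in dimension $d$, and the likelihood-ratio confidence sets of Lee, Yun, and Jun (2024). Our polynomial-time variant uses a set of the latter kind.

Our optimal variant combines exact conditional inference (Cox 1970), the Venn-predictor idea of trying both labels for a query (Vovk, Shafer, and Nouretdinov 2003), and products of e-values (Vovk and Wang 2021). We analyze it by bounding the entropy of a sum, in the spirit of coin-weighing arguments (Erdős and Rényi 1963). To our knowledge, the resulting exponent $1-1/\kappa$ and the matching bounds are new.

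## Background and Problem Definition

We use lifted MA-STRIPS (Brafman and Domshlak 2008) with $k$ agents. A state contains either $f$ or $\neg f$ for every grounded fluent $f$. A *parameter-bound literal* (pb-literal) of a lifted action is a lifted literal whose parameters are bound to those of the action. A *joint action* gives each agent one grounded action or NO-OP. Throughout, at most $\kappa\le k$ of its entries differ from NO-OP.

A *candidate effect* for a lifted literal $\ell$ is a lifted action together with one of its pb-literals formed from $\ell$. Let $d_\ell$ be the number of candidate effects for $\ell$. We ignore literals with $d_\ell=0$ and set $D=\sum_\ell d_\ell$.

**Definition 1 (Stochastic action model).** A stochastic action model gives each lifted action a set of pb-literals as preconditions, and each candidate effect $i$ a number $q_i\in[0,1]$. A joint action is applicable in a state $s$ if the preconditions of all its constituent actions hold. When it is applied, each candidate effect $i$ of each constituent action fires independently with probability $1-q_i$. A literal $l\notin s$ belongs to the next state exactly when some effect that fires grounds to $l$.

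Thus $q_i=1$ means that $i$ is not an effect, and $q_i=0$ means that it is a sure effect. If all $q_i\in\{0,1\}$, this is the semantics used by MA-SAM on joint actions without contradictory effects. We write $M^*$ for the real model.

Fix a joint action and a grounding $l$ of $\ell$. Their *pattern* is the vector $x\in\mathbb N^{d_\ell}$, where $x_i$ counts the constituent actions for which candidate $i$ grounds to $l$. If $l$ is false before the step and $x\neq0$, we call this a *trial*. The trial is a *miss* if $l$ stays false, which happens with probability

$$q(x)=\prod_i q_i^{x_i}\qquad(0^0=1).$$

Let $X_\ell$ be the set of possible nonzero patterns and let $W_\ell=|X_\ell|$. A *propositional* domain has $F$ parameterless fluents and $A$ parameterless actions per agent. In such a domain, $d_\ell=Ak$ and

$$W_\ell=W:=\sum_{j=1}^{\kappa}A^j\binom kj .$$

A learned model decides which joint actions it *permits* in each state, and gives an estimate $\hat q$ for each of their trials. It permits a trajectory if it permits every step.

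**Definition 2 ($\eta$-safety).** A learned model is $\eta$-safe if every joint action it permits in a state is applicable there under $M^*$, and every trial of that step satisfies $|\hat q-q(x)|\le\eta$.

**Observation 1.** Let a learned model be $\eta$-safe.

1. If $M^*$ is deterministic and $\eta<1/2$, rounding the estimates predicts every permitted transition exactly. This is safety in the sense of MA-SAM.
2. In a problem with $F$ grounded fluents, a policy that takes at most $t$ steps, all permitted, has goal probabilities in the two models that differ by at most $tF\eta$.

The first claim is immediate. The second follows by coupling the at most $tF$ trials.

**Definition 3 (Fallible trajectory).** A trajectory is $\gamma$-fallible if each of its trials has $q(x)\ge\gamma$.

Every trajectory is $0$-fallible. If all $q_i\ge\rho$ and at most $j$ concurrent actions can produce any one literal, then every trajectory is $\rho^j$-fallible.

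**Assumptions** States and actions are fully observed. As in MA-SAM, distinct parameters of an action are bound to distinct objects. Hence $\|x\|_1\le\kappa$ and $W_\ell\le(d_\ell+1)^\kappa$. The $m$ training trajectories and the test trajectory are independent and identically distributed. Each is generated by drawing a problem and running a policy that chooses applicable joint actions based on the past. Trajectories are not filtered by their outcome. Each contains at most $L$ trials per lifted literal. In a propositional domain, any bound on trajectory length can serve as $L$.

## Stochastic Multi-Agent SAM (SMA-SAM)

MA-SAM rules out an effect after one miss, which is unsound when effects can fail. SMA-SAM (Algorithm 1) instead computes confidence intervals for $q(x)$. It does not need to identify the individual $q_i$, so it can handle actions that always occur together.

**Algorithm 1: SMA-SAM**

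```
Input: m trajectories, η, δ, κ, L
1  for every lifted action a do
2      pre(a) ← the pb-literals that held whenever a was executed
3  R ← ⌊log₂ L⌋ + 1;  δ' ← δ/(2RD)
4  form R disjoint parts of n = ⌊m/R⌋ trajectories each
5  for every lifted literal ℓ do
6      mark all patterns in X_ℓ as open
7      for every part do                                ▷ one round
8          extract one example from each trajectory in the part
9          C ← Certify(examples, δ')
10         close each open x whose interval C(x) is nonempty and has
           length at most 2η, and set q̂(x) to its midpoint
11 return pre, q̂
```

The returned model permits a joint action when its learned preconditions hold and all its trials have closed patterns. Line 10 is evaluated on demand from the stored examples, so $X_\ell$ is never enumerated.

**Learning preconditions** Line 2 is the usual SAM rule. It always retains the real preconditions.

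**Extracting examples** Fix $\ell$, and drop it from the notation. List the trials of a trajectory that have open patterns in chronological order, breaking ties by a fixed order on literals. Draw $j\in\{1,\dots,L\}$ with probability $1/(jh_L)$, where $h_L=\sum_{j\le L}1/j$. If the list has a $j$th trial, with pattern $x$, toss a fair coin. On heads, output the example $(x,0)$. On tails, output $(x,1)$ if the trial is a miss. In all remaining cases, output the zero pattern with a uniformly random label.

**Observation 2.** Conditioned on earlier rounds, the examples of a round are independent and identically distributed, and

$$\Pr[y=1\mid x]=p(x):=\frac{q(x)}{1+q(x)}. \tag{1}$$

Let $\mu(x)$ be the probability that the selected trial has pattern $x$, and let $\nu(x)$ be the probability that the example does. Then $\nu(x)\ge\mu(x)/2$.

Indeed, whether a trial is selected is determined before its outcome. So for $x\ne0$, the examples $(x,0)$ and $(x,1)$ have probabilities $\mu(x)/2$ and $\mu(x)q(x)/2$. For $x=0$, both sides of (1) are $1/2$.

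**Learning effects by counting** For a batch of examples $(x_j,y_j)$, let $S=\sum_jy_jx_j$. Let $c(v)$ be the number of 0/1 labelings of the batch for which this sum equals $v$. Define

$$\pi_1(x)=\frac{c(S)}{c(S)+c(S+x)},\qquad \pi_0(x)=\frac{c(S)}{c(S)+c(S-x)}.$$

The *basic test* takes $N$ examples, where $N$ is a power of two, and sets $\lambda=\ln(32\kappa N)$. For each $r\in\{1,2,4,\dots,N\}$, it splits the examples into $r$ equal batches and computes

$$U_{y,r}(x)=\Big(e^{\lambda}\prod_{b=1}^r\pi_y^{(b)}(x)\Big)^{1/r},\qquad y\in\{0,1\}.$$

It returns the interval

$$J(x)=\Big\{t\in[0,1]:\ \tfrac{t}{1+t}\le U_{1,r}(x)\text{ and }\tfrac1{1+t}\le U_{0,r}(x)\text{ for all }r\Big\}.$$

The *counting certifier* runs this test on $T=\lceil6\ln(W_\ell/\delta')\rceil$ disjoint groups, using the largest possible $N$. Its output $C(x)$ is the convex hull of the values that lie in more than half of the $T$ intervals. If there are too few examples, either certifier returns $[0,1]$.

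The following intuition explains the exponent. If about $\gamma N$ examples are labeled 1, there are roughly $(1/\gamma)^{\gamma N}$ ways to place those labels. Their sum takes only about $(d/(\gamma N))^{\kappa\gamma N}$ values. Once $N$ exceeds $d\gamma^{-(1-1/\kappa)}$, many labelings share a sum, and $\pi_1(x)$ is typically small.

**Learning effects in polynomial time** The *convex certifier* uses all $n$ examples. Let $\Theta=[0,\ln n]^d$ and $q_\theta(x)=e^{-\langle\theta,x\rangle}$, and define

$$\mathcal L(\theta)=\sum_j\Big(y_j\langle\theta,x_j\rangle+\ln\big(1+e^{-\langle\theta,x_j\rangle}\big)\Big),\qquad \beta=d\ln(2\kappa n^2)+\ln\frac1{\delta'}.$$

The certifier computes a value $v$ with $\min_\Theta\mathcal L\le v\le\min_\Theta\mathcal L+1$. Given $x$, it finds points $\theta^+$ and $\theta^-$ that minimize, over $\Theta$ and to within $1/n$, the convex functions

$$\pm\langle\theta,x\rangle+(\kappa\ln n+1)\max\{0,\ \mathcal L(\theta)-v-2\beta-2\}. \tag{2}$$

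It returns $C(x)=[\,q_{\theta^-}(x)-2/n,\ q_{\theta^+}(x)+1/n\,]\cap[0,1]$.

To state the guarantee, let

$$\Psi(\gamma)=\sum_\ell\left(\frac{d_\ell}{\eta^2}+\frac1\eta\min\Big\{W_\ell,\ d_\ell\,(\eta/\gamma)^{1-1/\kappa}\Big\}\right).$$

At $\gamma=0$, here and below, the minimum is its first argument.

**Theorem 1.** Let $0<\eta,\epsilon,\delta\le1/4$. For every real model and trajectory distribution satisfying the assumptions above, SMA-SAM has the following properties.

1. With either certifier and any $m$, the returned model is $\eta$-safe with probability at least $1-\delta$.
2. Fix any $\gamma\in[0,1]$. With probability at least $1-\delta$, the chance that a new trajectory is $\gamma$-fallible but not permitted is at most $\epsilon$, once $m$ reaches
$$\tilde O\Big(\frac{\Psi(\gamma)}{\epsilon}\max_\ell\ln(2W_\ell)\Big)\ \text{ (counting)}\qquad\text{or}\qquad\tilde O\Big(\frac{\Psi(\gamma)}{\epsilon}\max_\ell d_\ell\Big)\ \text{ (convex)}.$$
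3. With the convex certifier, learning and each query to the model take time polynomial in the input size, $D$, $\kappa$, and $L$.

Here $\tilde O$ hides factors polylogarithmic in $\Psi(\gamma)$, $\kappa$, $L$, $1/\epsilon$, and $1/\delta$.

The proof appears in the supplementary material below. It treats lifted literals separately, so each may have its own $\gamma$. At $\gamma=0$, the theorem covers all deterministic domains, including those in which MA-SAM never disambiguates the effects.

## A Matching Lower Bound

For propositional domains, define

$$m^*=\frac F\epsilon\left(\frac{\kappa Ak}{\eta^2}+\frac1\eta\min\Big\{W,\ \kappa Ak\,(\eta/\gamma)^{1-1/\kappa}\Big\}\right).$$

**Theorem 2.** Let $F\ge1$, $A\ge2$, $1\le\kappa\le k$, $0<\eta,\epsilon,\delta\le1/64$, and $0\le\gamma\le1/64$. Consider a learner that uses $m$ trajectories and has two properties on propositional domains of these dimensions.

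- For every real model and distribution, its output is $\eta$-safe with probability at least $1-\delta$.
- Whenever all trajectories are $\gamma$-fallible and have at most one step, with probability at least $1-\delta$ its output permits a new trajectory with probability at least $1-\epsilon$.

Then $m=\Omega(m^*/\log^6m^*)$.

If $F\ge2Ak$ and $\gamma\le\eta$, weaken the second property to require only that some nontrivial joint action be permitted in the new problem's initial state, unless its goal already holds. Even then,

$$m=\Omega\Big(\frac F{\epsilon\eta\kappa}\min\big\{W,\ Ak(\eta/\gamma)^{1-1/\kappa}\big\}\Big), \tag{3}$$

and for $\gamma=0$ also $m=\Omega\big(FA^\kappa\binom k\kappa/(\epsilon\eta)\big)$.

The proof is also in the supplementary material. Any model that solves a problem meets the weaker requirement, so (3) applies to solving problems by any plan.

**Corollary 1.** In the parameter range of Theorem 2, the sample complexity of $\eta$-safe learning from $\gamma$-fallible trajectories in propositional domains is $m^*$, up to factors polylogarithmic in $m^*$, $L$, and $1/\delta$. The counting certifier attains it. The convex certifier is within a factor $\tilde O(Ak/\kappa)$, and is therefore optimal up to logarithms when $Ak=O(\kappa)$.

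*Proof.* Apply Theorem 1 with $2F$ literals, $d_\ell=Ak$, and $\kappa\le\log_2W\le\kappa\log_2(Ak+1)$. If the minimum in $m^*$ is $W$, then $\kappa$ and $\log W$ are $O(\log m^*)$. Otherwise, bound the minimum in $\Psi$ by its second argument. Theorem 2 gives the lower bound. ∎

For constant $\eta$, the first term of $m^*$ is absorbed by the second, since $W\ge\kappa Ak/2$. This gives the formula in the abstract.

## Discussion

**Deterministic domains** MA-SAM is told that effects are deterministic, and is safe with certainty. SMA-SAM is not told this, and is safe with high probability. When determinism is known, one can finish by also closing every pattern whose candidates MA-SAM has decided. The resulting model permits everything that MA-SAM permits, and Theorem 1 still holds.

**Limitations** The learned model is a procedure that answers applicability and transition queries, as used in forward search. We do not compile it to a planning language, and we report no experiments. Theorem 2 is for propositional domains. It also uses the requirement that the learner remain safe in domains that are not fallible.

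## Conclusion and Future Work

We extended safe learning from concurrent observations to independent stochastic effects, and determined its sample complexity in propositional domains up to logarithmic factors. The cost ranges from the number of joint actions, when effects never fail, to a polynomial in the number of agents, when misses have inverse-polynomial probability. Whether a polynomial-time learner can avoid the remaining factor $Ak/\kappa$ is open, as is the case of correlated effects.

## References

Anonymous. n.d. Safe Learning of Multi-Agent Action Models from Concurrent Observations. Manuscript.

Brafman, R. I.; and Domshlak, C. 2008. From One to Many: Planning for Loosely Coupled Multi-Agent Systems. In *ICAPS*.

Cover, T. M.; and Thomas, J. A. 2006. *Elements of Information Theory*. Wiley, 2nd edition.

Cox, D. R. 1970. *The Analysis of Binary Data*. Methuen.

Deng, Z.; and Juba, B. 2026. Stochastic Safe Action Model Learning. In *COLT*, PMLR 336: 1715–1736.

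Erdős, P.; and Rényi, A. 1963. On Two Problems of Information Theory. *Publ. Math. Inst. Hungar. Acad. Sci.*, 8.

Juba, B.; Le, H. S.; and Stern, R. 2021. Safe Learning of Lifted Action Models. In *KR*.

Juba, B.; and Stern, R. 2022. Learning Probably Approximately Complete and Safe Action Models for Stochastic Worlds. In *AAAI*.

Jun, K.-S.; Jain, L.; Mason, B.; and Nassif, H. 2021. Improved Confidence Bounds for the Linear Logistic Model and Applications to Bandits. In *ICML*.

Kivinen, J. 1995. Learning Reliably and with One-Sided Error. *Mathematical Systems Theory*, 28.

Lee, J.; Yun, S.-Y.; and Jun, K.-S. 2024. A Unified Confidence Sequence for Generalized Linear Models, with Applications to Bandits. In *NeurIPS*.

McDiarmid, C. 1989. On the Method of Bounded Differences. In *Surveys in Combinatorics*.

Mordoch, A.; Karat, O.; Shmilovich, L.; Benyamin, Y.; Juba, B.; and Stern, R. n.d. Safe Learning of Multi-Agent Action Models from Concurrent Joint Action Observations. *Journal of Artificial Intelligence Research*. jair.org/index.php/jair/article/view/20494.

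Netrapalli, P.; and Sanghavi, S. 2012. Finding the Graph of Epidemic Cascades. arXiv:1202.1779.

Pearl, J. 1988. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Prentice, R. L.; and Pyke, R. 1979. Logistic Disease Incidence Models and Case-Control Studies. *Biometrika*, 66.

Stern, R.; and Juba, B. 2017. Efficient, Safe, and Probably Approximately Complete Learning of Action Models. In *IJCAI*.

Vovk, V.; Shafer, G.; and Nouretdinov, I. 2003. Self-Calibrating Probability Forecasting. In *NIPS*.

Vovk, V.; and Wang, R. 2021. E-values: Calibration, Combination and Applications. *Annals of Statistics*, 49.

Yang, S.; and Truong, V.-A. 2021. Online Learning of Independent Cascade Models with Node-level Feedback. arXiv:2109.02519.

## Supplementary Material

We use standard properties of entropy $\mathrm H$ and mutual information $\mathrm I$, measured in nats (Cover and Thomas 2006).

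### Analysis of the Basic Test

Fix one lifted literal and independent examples satisfying (1), with an arbitrary pattern distribution $\nu$. Write $p_1=p$ and $p_0=1-p$.

**Lemma 1.** For every $x$ and $y$, we have $\mathbb E[p_y(x)/\pi_y(x)]\le1$, even conditioned on the patterns in the batch. Consequently, $q(x)\in J(x)$ with probability at least $15/16$.

*Proof.* Condition on the patterns in the batch. Append an example with pattern $x$ and an independent label $Y$ drawn according to (1), and let $S^+=S+Yx$. A labeling of the enlarged batch with sum $v$ has probability proportional to $\prod_iq_i^{v_i}$. Given $S^+$, the labeling is therefore uniform among those with that sum. It follows that

$$\Pr[Y=y\mid S^+]=\pi_y(x)\quad\text{on the event }Y=y. \tag{4}$$

Since $Y$ is independent of the batch,

$$p_y\,\mathbb E[1/\pi_y]=\mathbb E\big[\mathbf 1\{Y=y\}/\Pr[Y=y\mid S^+]\big]\le1.$$

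The $r$ batches are independent, so Markov's inequality applied to $\prod_b(p_y/\pi_y^{(b)})$ gives $\Pr[U_{y,r}<p_y]\le e^{-\lambda}$. There are at most $2N$ pairs $(y,r)$, and $2Ne^{-\lambda}\le1/16$. ∎

Fix $r$, so that batches have size $N/r$. When $p_y(x)>0$, define

$$K_y(x)=\mathbb E\ln\big(\pi_y(x)/p_y(x)\big).$$

Lemma 1 and Jensen's inequality give $K_y\ge0$. Terms with $p_y=0$ are omitted from all sums.

**Lemma 2.** For every $z\ge1$,

$$\sum_{x\in X}\nu(x)\sum_yp_y(x)K_y(x)\le\frac{d\lambda r}N, \tag{5}$$

$$\sum_{x\in X:\,K_1(x)\ge z}\nu(x)p(x)\le e^{2-z/\kappa}\,\frac{d\lambda r}N. \tag{6}$$

*Proof.* For $B\subseteq X$, put

$$\omega=\sum_{x\in B}\nu(x)p(x),\qquad \mathcal I(B)=\sum_{x\in B}\nu(x)\sum_yp_y(x)K_y(x).$$

Draw $N'=N/r+1$ examples. Let $S^+$ be their sum $\sum_j y_jx_j$, and let $S_B$ be the part contributed by patterns in $B$. By (4) and symmetry among the examples,

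$$N'\mathcal I(B)=\mathbb E\sum_{j:\,x_j\in B}\mathrm I(y_j;S^+),$$

where the information is computed with all patterns fixed and the expectation is over the patterns.

With the patterns fixed, the labels are independent. So the inner sum is at most the information that $S^+$ carries about these labels jointly. This is at most the entropy of $S_B$, because $S^+-S_B$ is independent of these labels. Averaging over the patterns gives $N'\mathcal I(B)\le\mathrm H(S_B)$.

A nonnegative integer variable with mean $v$ has entropy at most $g(v)=\ln(1+v)+v\ln(1+1/v)$, an increasing concave function. The $d$ coordinates of $S_B$ have total mean at most $\kappa N'\omega$. Hence

$$N'\mathcal I(B)\le d\,g(v),\qquad v=\kappa N'\omega/d. \tag{7}$$

Since $\omega\le1/2$ and $N'\le2N$, we have $g(v)\le1+\ln(1+\kappa N)\le\lambda$. This proves (5).

For (6), take $B=\{x:K_1(x)\ge z\}$, so that $z\omega\le\mathcal I(B)$. If $z\le2\kappa$, then (5) suffices. Suppose that $z>2\kappa$ and $\omega>0$. Substituting $g(v)\le v(1+\ln(1+1/v))$ into (7) gives $z\le\kappa(1+\ln(1+1/v))$. Thus

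$$1/v\ge e^{z/\kappa-1}-1\ge e^{z/\kappa-2},$$

and $\omega\le e^{2-z/\kappa}d/(\kappa N')$. ∎

Call $x$ *resolved* if, with probability at least $13/16$,

$$q(x)\in J(x)\subseteq[q(x)-\eta/4,\ q(x)+\eta/4]. \tag{8}$$

This property depends on $\nu$, $q$, and $N$, and not on the sample.

**Lemma 3.** Let $\Lambda=\ln(2/\gamma)$. The unresolved patterns $x\in X$ with $q(x)\ge\gamma$ have total $\nu$-probability

$$O\left(\frac1N\left[\frac{d\lambda^2}{\eta^2}+\frac1\eta\min\Big\{\lambda W_\ell,\ (\lambda+\Lambda)^4d\,(\eta/\gamma)^{1-1/\kappa}\Big\}\right]\right).$$

*Proof.* Put $\alpha=\eta/16$ and $\tau=\alpha/128$. Call $(x,y)$ *good* if for some $r$ we have $U_{y,r}(x)\le p_y(x)+\alpha$ with probability at least $15/16$. The derivative of $t/(1+t)$ on $[0,1]$ is at least $1/4$. Together with Lemma 1, this shows that $x$ is resolved when both $(x,0)$ and $(x,1)$ are good.

We bound the probability of patterns that are not good. Whenever a choice of $r$ below exceeds $N$, the bound claimed for it exceeds 1 and holds trivially. Let $Z_b=\ln(\pi_y^{(b)}/p_y)$ and $Z=\sum_bZ_b$, so that $\ln(U_{y,r}/p_y)=(\lambda+Z)/r$. By Lemma 1, each of $Z_b$ and $Z$ is below $-t$ with probability at most $e^{-t}$.

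*Case 1: $p_y\ge\tau$.* This case includes $y=0$. Group the patterns by $p_y\in(u/2,u]$, for $u=1,\frac12,\frac14,\dots$ with $u\ge\tau$. Put $\xi=\tau/u\le1$, and let $r$ be the least power of two that is at least $12\lambda/\xi$.

The lower tail bound gives $\mathbb E\max(Z,0)\le rK_y+1$. By Markov's inequality, with probability at least $15/16$,

$$\ln(U_{y,r}/p_y)\le16K_y+(\lambda+16)/r\le16K_y+\xi/2.$$

If $K_y\le\xi/32$, this implies $U_{y,r}\le p_ye^\xi\le p_y+2u\xi\le p_y+\alpha$. The other patterns in the group have $p_yK_y>\tau/64$. By (5), their probability is at most

$$64d\lambda r/(\tau N)=O\big(d\lambda^2u/(\eta^2N)\big).$$

Summing over $u$ and $y$ gives the first term of the lemma.

*Case 2: $y=1$ and $p<\tau$.* We give two bounds, one for each argument of the minimum.

First suppose $\gamma>0$. Then $p\ge\gamma/2$, so $Z_b\le\Lambda$. With the lower tail bound, this gives $\mathbb EZ_b^2\le\Lambda^2+2$. Let $r$ be the least power of two that is at least $\lambda+16(\Lambda^2+2)$. By Chebyshev's inequality, $U_{1,r}\le pe^{K_1+2}$ with probability at least $15/16$.

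Group the patterns by $p\in(u/2,u]$, for $u=\tau,\tau/2,\dots$ with $u\ge\gamma/2$. There are $O(\Lambda)$ groups. A pattern is good if $K_1\le z:=\ln(\alpha/u)-2$, and $z>1$. By (6), the other patterns in its group have probability at most

$$\frac2u\,e^{2-z/\kappa}\frac{d\lambda r}N\le2e^4\,\frac{d\lambda r}{\alpha N}\Big(\frac\alpha u\Big)^{1-1/\kappa}.$$

Since $\alpha/u\le\eta/\gamma$, summing over the groups gives the second argument of the minimum.

For the other bound, allow any $\gamma\ge0$. Condition on the patterns of a batch, and let $h$ of them equal $x$. Append $(x,Y)$ as in Lemma 1, and let $\bar Y$ be the average label of the $h+1$ copies of $x$. By symmetry, $\Pi:=\mathbb E[Y\mid S^+]=\mathbb E[\bar Y\mid S^+]$. By (4) and Jensen's inequality,

$$p\,\mathbb E\pi_1=\mathbb E[Y\Pi]=\mathbb E\Pi^2\le\mathbb E\bar Y^2\le p^2+\frac p{h+1}.$$

Thus $\mathbb E\pi_1\le p+1/(h+1)$. This extends to $p=0$ by continuity in the $q_i$. Averaging over the binomial variable $h$ gives $\mathbb E\pi_1\le p+r/(N\nu(x))$.

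Let $r$ be the least power of two that is at least $\lambda$. Then $U_{1,r}$ is at most $e$ times the arithmetic mean of the $\pi_1^{(b)}$. If $\nu(x)\ge r/(N\tau)$, Markov's inequality gives $U_{1,r}\le32e\tau\le\alpha$ with probability at least $15/16$. The remaining patterns have total probability at most $W_\ell r/(N\tau)$. ∎

### Analysis of the Certifiers

**Lemma 4.** With probability at least $1-\delta'$, either certifier satisfies $q(x)\in C(x)$ for all $x\in X$. On the same event, $C(x)$ has length at most $2\eta$ for every resolved $x$. For the counting certifier, "resolved" refers to its own group size $N$. For the convex certifier, it refers to any power of two $N\le n/(16\beta+24)$, and the length guarantee requires $n\ge4/\eta$.

*Proof for the counting certifier.* Call a group successful for $x$ if (8) holds, when $x$ is resolved, and if $q(x)\in J(x)$ otherwise. Each group is successful with probability at least $13/16$. By Hoeffding's inequality and a union bound, a strict majority of groups is successful for every $x$, except with probability $W_\ell e^{-2T(5/16)^2}\le\delta'$.

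In that event $q(x)\in C(x)$. If $x$ is resolved, every value that lies in a strict majority of intervals lies in a successful one, and is therefore within $\eta/4$ of $q(x)$. ∎

*Proof for the convex certifier.* Let $P_*$ be the law of one example. Let $P_\theta$ be the law with the same $\nu$ and with $q_\theta$ in place of $q$. Put

$$\mathrm D(\theta)=-\ln\sum_{x,y}\sqrt{P_*(x,y)P_\theta(x,y)}\ge0.$$

Let $\mathcal L^*$ be the negative log-likelihood of the labels under $q$. Then $\mathbb E\,e^{(\mathcal L^*-\mathcal L(\theta))/2}=e^{-n\mathrm D(\theta)}$.

Consider the grid of spacing $1/(\kappa n)$ in $\Theta$, which has at most $(2\kappa n^2)^d$ points. By Markov's inequality and a union bound, with probability at least $1-\delta'$ every grid point satisfies

$$\mathcal L(\theta)\ge\mathcal L^*+2n\mathrm D(\theta)-2\beta. \tag{9}$$

Assume this event. Rounding a point of $\Theta$ to the grid changes each $\langle\theta,x\rangle$ and $q_\theta(x)$ by at most $1/n$, and changes $\mathcal L$ by at most 1. In particular, $v\ge\mathcal L^*-2\beta-1$.

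Define $\bar\theta_i=\min\{-\ln q_i,\ln n\}$. Then $q(x)\le q_{\bar\theta}(x)\le q(x)+1/n$ for every $x$. Replacing $q$ by $q_{\bar\theta}$ does not increase the loss of an example labeled 1, and increases the loss of an example labeled 0 by at most $1/n$. Hence

$$\mathcal L(\bar\theta)\le\mathcal L^*+1\le v+2\beta+2,\qquad v\le\mathcal L^*+2.$$

The penalty in (2) therefore vanishes at $\bar\theta$. Comparing $\theta^\pm$ with $\bar\theta$, and using $0\le\langle\theta,x\rangle\le\kappa\ln n$ on $\Theta$, gives

$$\pm\langle\theta^\pm,x\rangle\le\pm\langle\bar\theta,x\rangle+1/n,\qquad \mathcal L(\theta^\pm)\le v+2\beta+3.$$

The first inequality implies $q(x)\in C(x)$.

Now let $\theta$ be the grid rounding of $\theta^+$ or $\theta^-$. The second inequality gives $\mathcal L(\theta)\le\mathcal L^*+2\beta+6$, so (9) gives $2n\mathrm D(\theta)\le4\beta+6$. The total variation distance between $P_*^N$ and $P_\theta^N$ is thus at most

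$$\sqrt{1-e^{-2N\mathrm D(\theta)}}\le\sqrt{2N\mathrm D(\theta)}\le1/2.$$

Consider running the basic test on $N$ fresh examples. By Lemma 1, its interval contains $q_\theta(x)$ with probability at least $15/16$ under $P_\theta^N$, and hence at least $7/16$ under $P_*^N$. If $x$ is resolved, (8) holds with probability at least $13/16$ under $P_*^N$. These events intersect, so $|q_\theta(x)-q(x)|\le\eta/4$. The length of $C(x)$ is therefore at most $\eta/2+5/n\le2\eta$. ∎

### Proof of Theorem 1

**Safety** There are at most $RD$ calls to the certifier. By Observation 2 and Lemma 4, applied conditionally on earlier rounds, they all succeed with probability at least $1-\delta/2$. Every closed pattern then has an estimate within $\eta$. The learned preconditions contain the real ones, so the model is $\eta$-safe.

**Sample complexity** The learned preconditions are one of at most $2^D$ possibilities, and all training trajectories satisfy them. Suppose $m\ge\frac2\epsilon(D\ln2+\ln\frac2\delta)$. By a union bound, with probability at least $1-\delta/2$ a new trajectory violates them with probability at most $\epsilon/2$.

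Now fix a lifted literal and a round, and condition on earlier rounds. Let $B$ be the set of unresolved patterns with $q(x)\ge\gamma$. Call a trajectory *stuck* if it has $o\ge1$ open trials and more than half of them have patterns in $B$. Each open trial is selected with probability at least $1/(oh_L)$. Therefore

$$\Pr[\text{stuck}]\le2h_L\,\mu(B)\le4h_L\,\nu(B).$$

When the certifier succeeds, it closes all resolved patterns. The number of open trials of a $\gamma$-fallible trajectory that is not stuck then drops by at least half. Since $L/2^R<1$, a $\gamma$-fallible trajectory that is never stuck ends with no open trials.

It remains to sum $4h_L\nu(B)$ over rounds and literals, using Lemma 3. We can take $N=\Omega(m/(RT))$ for the counting certifier and $N=\Omega(m/(R\beta))$ for the convex one. We need the factor $\Lambda$ only when the second argument of a minimum in $\Psi$ is strictly smaller than the first. In that case $\kappa\ge2$ and $\Psi\ge\gamma^{-1/2}$, so $\Lambda=O(\log\Psi)$.

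The sum is thus at most $\Psi\max_\ell\ln(2W_\ell)/m$ for the counting certifier and $\Psi\max_\ell d_\ell/m$ for the convex one, times a polylogarithm in $m,\Psi,\kappa,L$, and $1/\delta$. It is at most $\epsilon/2$ for all $m$ beyond the stated thresholds. These thresholds also cover the requirements on $m$ and $n$ above, because $\Psi\ge D/\eta^2$.

**Runtime** Deciding whether a pattern is closed takes at most $R$ calls to the certifier. Each call minimizes convex functions with polynomial Lipschitz constants, over a box of polynomial diameter, to inverse-polynomial accuracy. The projected subgradient method does this in polynomial time. ∎

### Proof of Theorem 2

**Common setup** Actions have no preconditions, and all candidate effects for negative literals have $q_i=1$. We choose *blocks*, which are sets of joint actions such that different blocks share no single-agent action. A *cell* is a pair consisting of a fluent $f$ and a block $\mathcal B$. Its parameters are the $q_i$ for the effect $f$ of the actions in $\mathcal B$. Different cells have disjoint parameters. Let $Q$ be the number of cells.

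With probability $1-32\epsilon$, the goal holds initially and the trajectory is empty. Otherwise, we choose a uniform cell $(f,\mathcal B)$. The initial state makes only the fluent $f$ false, and the goal is $f$. The trajectory executes one joint action from a distribution on $\mathcal B$ specified below.

If the learned model rejects a new trajectory with probability at most $\epsilon$, then in all but $1/16$ of the cells it permits at least half of the cell's distribution. By averaging, we can fix a cell for which the following event has probability at least $1-2\delta-1/16\ge13/16$:

> $E$: the output is $\eta$-safe and permits at least half of this cell's distribution.

This also holds when the real model is drawn from a prior. Each training trajectory belongs to the fixed cell with probability $32\epsilon/Q$.

**Construction 1: rare misses** Suppose $\gamma\le\eta$, and put $w=\eta/\gamma$, possibly infinite. All joint actions in the blocks have the same number $j$ of constituent actions. Use the uniform distribution on each block, and set all cell parameters to $\gamma^{1/j}$. Every trajectory is $\gamma$-fallible.

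By averaging, some $\hat a$ in the fixed cell is permitted with probability at least $13/32$. Consider two alternative models that differ from the real one only in this cell.

- In $M_0$, all the cell's parameters are 0.
- In $M_1$, the actions in $\hat a$ have parameter $(4\eta)^{1/j}$, and the block's other actions have parameter 0.

Under $M_1$, the only joint action of the block that can miss $f$ is $\hat a$. Thus the training data under either alternative are within total variation distance

$$V=m\,\frac{32\epsilon}Q\Big(\gamma+\frac{4\eta}{|\mathcal B|}\Big)$$

of the real data. Every nonempty part of $\hat a$ misses $f$ with probability 0 under $M_0$ and at least $4\eta$ under $M_1$. An output that permits such a part in the initial state cannot be $\eta$-safe for both. Hence $13/32\le2\delta+2V$, which gives

$$m=\Omega\Big(\frac Q{\epsilon\eta}\min\{w,|\mathcal B|\}\Big). \tag{10}$$

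We use two choices of blocks. The first is a single block containing all joint actions with exactly $j$ constituent actions. For the best $j\le\kappa$, it has size at least $W/\kappa$. For $\gamma=0$, this proves (3), and taking $j=\kappa$ gives $\Omega\big(FA^\kappa\binom k\kappa/(\epsilon\eta)\big)$.

For $\gamma>0$, let $h=\lceil w^{1/\kappa}\rceil$. Form $\kappa$ disjoint teams of $\lfloor k/\kappa\rfloor$ agents. Each team has $n_0=A\lfloor k/\kappa\rfloor\ge Ak/(2\kappa)$ actions.

- If $h\le n_0$, form $\lfloor n_0/h\rfloor$ disjoint groups of $h$ actions in each team. Block $b$ consists of all ways to take one action from the $b$th group of every team. There are at least $Ak/(8\kappa w^{1/\kappa})$ blocks, each of size $h^\kappa\ge w$.
- If $h>n_0$, then $w\ge Ak\,w^{1-1/\kappa}/(4\kappa)$, and we use the single block.

In both cases, (10) gives (3).

For the weaker requirement, assume $F\ge2Ak$. Reserve $Ak$ fluents that never change, one as the precondition of each action, and form cells from the remaining fluents. In each initial state, enable exactly the actions of the demonstrated joint action $\hat a$. A safe model can then permit only parts of $\hat a$ in that state. The argument above applies with "permits a nonempty part of $\hat a$" in place of "permits $\hat a$".

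**Hidden sign vectors** The next two constructions use blocks consisting of $\kappa$ agents with two actions each. We identify such a block with $\{\pm1\}^\kappa$. There are $\lfloor k/\kappa\rfloor\lfloor A/2\rfloor$ blocks, so $Q\ge FAk/(6\kappa)$.

Choose $q_0\le1/2$ and $\sigma>0$ with $q_0e^\sigma\le1$. Each cell independently draws a uniform $z\in\{\pm1\}^\kappa$. Action $u_i$ of agent $i$ gets parameter $(q_0e^{\sigma u_iz_i})^{1/\kappa}$, so joint action $u$ misses with probability

$$q_z(u)=q_0\,e^{\sigma\langle u,z\rangle/\kappa}.$$

The cell's distribution is uniform on the slab $\{u:\sigma|\langle u,z\rangle|\le\kappa\}$. Let $\zeta$ be the fraction of the cube outside the slab. We will have $\zeta\le1/2$.

Compare an observation in this cell with a reference observation, in which $u$ is uniform on the cube and the miss probability is $q_0$. For $u$ in the slab, the Kullback–Leibler divergence of the outcome is at most

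$$\frac{(q_z(u)-q_0)^2}{q_0(1-q_0)}\le\frac{8q_0\sigma^2\langle u,z\rangle^2}{\kappa^2}.$$

The whole observation therefore has divergence at most $2\zeta+16q_0\sigma^2/\kappa$. Conditioning on the other cells' vectors, which are independent of $z$, gives

$$\mathrm I(z;\text{output})\le m\,\frac{32\epsilon}Q\Big(2\zeta+\frac{16q_0\sigma^2}\kappa\Big). \tag{11}$$

Suppose that on $E$, the output determines a set $P$ of density at least $1/4$ in the cube whose Hamming distance from $z$ is at least $\Delta$. The bounded differences inequality (McDiarmid 1989) says that distance from $P$ deviates from its mean $\bar\Delta$ by at least $t$, in either given direction, with probability at most $e^{-2t^2/\kappa}$. The product of the densities of $P$ and of the points at distance at least $\Delta$ is therefore at most

$$e^{-2(\bar\Delta^2+\max(0,\Delta-\bar\Delta)^2)/\kappa}\le e^{-\Delta^2/\kappa}.$$

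So with probability at least $13/16$, the output confines $z$ to a set of density at most $4e^{-\Delta^2/\kappa}$. If $\Delta^2/\kappa\ge6$, Fano's inequality gives

$$\mathrm I(z;\text{output})\ge\tfrac{13}{16}\big(\Delta^2/\kappa-\ln4\big)-\ln2\ge\frac{\Delta^2}{2\kappa}. \tag{12}$$

**Construction 2: estimation error** Suppose $\kappa\ge96$. Take $q_0=1/2$ and $\sigma=16\eta\le1/4$. Then $\zeta=0$, and all miss probabilities exceed $1/4$.

On $E$, at least a quarter of the cube is permitted with $\hat q\le1/2$, or at least a quarter is permitted with $\hat q>1/2$. In the first case, safety implies $\langle u,z\rangle\le\kappa/8$ on that set, which we take as $P$. In the second, it implies $\langle -u,z\rangle\le\kappa/4$, and we take the negated set as $P$. Either way, $\Delta=\kappa/4$ is valid. By (11) and (12),

$$m=\Omega\Big(\frac{F\kappa Ak}{\epsilon\eta^2}\Big). \tag{13}$$

For $\kappa<96$, let each block be one single-agent action, so $Q=FAk$, and set all cell parameters to $1/2$. Changing the fixed cell's parameter to $1/2+3\eta$ makes every output in $E$ unsafe. The two data distributions must then have total variation distance at least $3/4$. Their divergence is $O(m\epsilon\eta^2/Q)$, so Pinsker's inequality again gives (13).

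**Construction 3: rare misses with many agents** Suppose $0<\gamma\le\eta$. Take $q_0=e\gamma$ and $\sigma=\ln(1/q_0)>1$, and assume $\kappa\ge24\sigma^3$. Put $t=\kappa/\sigma^2\ge24\sigma$. Hoeffding's inequality gives $\zeta\le2e^{-t/2}\le q_0/t$. On the slab, $\gamma\le q_z(u)\le e^2\gamma$, so all trajectories are $\gamma$-fallible.

Let $P$ be the set of permitted $u$ with $\hat q\le9\eta$. On $E$, it contains half of the slab, so its density is at least $1/4$. Safety also gives $q_z(u)\le10\eta\le1/e$ on $P$. Since $q_z(u)=e^{-2\sigma\,\mathrm{dist}(u,z)/\kappa}$, we can take $\Delta=\kappa/(2\sigma)$, and $\Delta^2/\kappa=t/4\ge6$. By (11) and (12),

$$m=\Omega\Big(\frac{Qt^2}{\epsilon\gamma}\Big)=\Omega\Big(\frac{F\kappa Ak}{\epsilon\gamma\sigma^4}\Big). \tag{14}$$

**Combining the bounds** Write $m^*=m_1+m_2$ for its two terms. By (13), $m=\Omega(m_1)$. If $\gamma>\eta$ or $\kappa=1$, then $m_2\le m_1$ and we are done. Otherwise, (3) gives $m=\Omega(m_2/\kappa^2)$, and there are two cases.

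- If the minimum in $m_2$ is $W$, then $\kappa\le\log_2W\le\log_2m^*$, and this bound suffices.
- If it is not, then $\gamma>0$ and $m^*\ge\gamma^{-1/2}$, so $\sigma=\ln(1/(e\gamma))\le2\ln m^*$. When $\kappa<24\sigma^3$, the bound $\Omega(m_2/\kappa^2)$ is $\Omega(m_2/\log^6m^*)$. When $\kappa\ge24\sigma^3$, we use (14) and $1/\gamma\ge(\eta/\gamma)^{1-1/\kappa}/\eta$ to obtain $m=\Omega(m_2/\log^4m^*)$.

Thus $m=\Omega(m^*/\log^6m^*)$ in every case. ∎
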